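# The Price of Online Decisions in LLM Inference with Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaillet et al. (2025) model Large Language Model (LLM) inference as non-preemptive scheduling of requests whose Key-Value (KV) caches grow inside a memory of size $M$. They compare online latency with a hindsight optimum. Under adversarial arrivals the ratio is unbounded, while in their experiments with Poisson arrivals it is close to one. We study this ratio under random arrivals, with no restriction on the load.

First, randomness alone does not help. For a known, stationary Poisson workload with two request types, every online algorithm loses a factor polynomial in $M$. Second, a little spare memory removes the loss. With equal prompts and room for $h$ additional requests, the best ratio is $1+\tilde\Theta(1/h)$, for $h$ ranging from a polylogarithm to a small power of the maximum output length. The algorithm runs in polynomial time, allows arbitrary bursts, and knows only one past trace of the workload. Third, when requests are small relative to $M$, one trace gives ratio $1+\varepsilon$ with memory $(1+\varepsilon)M$ for arbitrary prompts and arbitrary time-varying Poisson intensities. It follows that for every workload, ratio $1+\varepsilon$ is attainable without spare memory at almost every memory size.

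**Keywords:** LLM inference, online scheduling, competitive ratio, Poisson arrivals, resource augmentation

## 1 Introduction

An LLM server produces one token per round for each request in its batch. Every token enlarges that request's KV cache, which is released only when the response ends. Admitting a request therefore commits a growing amount of memory before the server knows who else will need it.

**Adversarial and Random Arrivals.** Jaillet et al. (2025) formalized this problem and proposed the optimal schedule in hindsight as its benchmark. They proved a constant ratio when all requests have equal prompts and arrive together. They also proved a deterministic $\Omega(\sqrt n)$ lower bound when $n$ requests arrive adversarially. The case between these extremes was studied by simulation, where their algorithm had average ratio $1.047$ under Poisson arrivals. They closed by asking about unknown stochastic workloads with outliers.

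**Our focus.** We ask how close an online scheduler can come to the hindsight optimum when arrivals are random. We allow critical load, overload and bursts, since these are the situations in which scheduling matters.

**Importance.** A scheduler can protect itself against future arrivals by leaving memory free, but memory is the scarce resource. An operator needs to know how much of it substitutes for knowledge of the future. We call the memory that an algorithm has beyond that of the benchmark its *headroom*.

### 1.1 Results Roadmap

Let $L$ bound the output length and $P$ the peak memory of a single request.

**Hardness under Poisson arrivals.** With headroom $hP$, the ratio can be $1+\Omega(1/h)$. With no headroom it can be $\Omega(M^{1/17})$ (Theorem 4.1). Both bounds hold for randomized algorithms that know the workload. The proof exploits the growth of the cache: the generating polynomial of a request's footprint has a root inside the unit disc, and future admissions cannot change the corresponding component of memory usage.

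**A matching algorithm.** Suppose there are $q$ prompt sizes and the request mix is fixed, while the arrival rate varies arbitrarily. Given one past trace, our algorithm is $(1+\varepsilon)$-competitive with headroom $O(qP\log^3(2L)/\varepsilon)$ (Theorem 4.2). The headroom does not depend on $M$, the load or the horizon. For equal prompts and $C\log^3L\le h\le L^{1/9}$, the best ratio with headroom $hP$ thus lies between
$$1+\frac ch\qquad\text{and}\qquad 1+\frac{C\log^3L}{h}.$$
The algorithm also tolerates unlabeled adversarial outliers (Proposition 4.6).

**Arbitrary workloads.** With no assumption on the prompts or on how the mix changes, one trace gives ratio $1+\varepsilon$ with headroom $\varepsilon M+P(\log(2P)/\varepsilon)^{O(1)}$ (Theorem 4.7).

**Guarantees without headroom.** For each workload, only a few memory sizes need any headroom (Corollary 4.8). Theorem 4.1 shows that such exceptional sizes do occur.

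### 1.2 Related Work

**LLM Inference.** Most latency guarantees concern requests that all arrive at time zero (Wang et al., 2025; Feng et al., 2026a,b). For adversarial arrivals, D'Ambrosio (2026) shows that the deterministic ratio is $\Theta(n)$. Three results on random arrivals are closest to ours. Kong et al. (2026) bound the ratio of Smallest Volume First for geometric outputs. Their bound is at least 3 and requires a load below half of capacity. Bao (2026) obtains a ratio tending to one for stationary arrivals as $M\to\infty$, with $P$ fixed and the load bounded away from capacity. Li et al. (2026) prove fluid optimality of a $c\mu$ rule with time-varying rates, in a model with fractional requests. These policies need no trace. Our guarantees use one, and hold at finite scale and at every load. We know of no earlier unbounded lower bound for Poisson arrivals in this model.

**Online Scheduling and Queueing.** Non-preemptive flow time has a polynomial competitive ratio under adversarial arrivals (Geng et al., 2025). The classical remedy multiplies the number of machines by a logarithmic factor (Phillips et al., 2002). Spencer et al. (2014) show that future information can greatly reduce delay in admission control. Delays of order $1/h$ with $h$ spare servers are familiar from many-server queues (Atar, 2012). Here $1/h$ measures the gap to the hindsight optimum, which may itself be heavily backlogged.

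**Techniques.** Using a packed sample as a template goes back to online bin packing (Rhee and Talagrand, 1993), as does upright matching (Shor, 1986; Leighton and Shor, 1989). Access to a single sample is standard in prophet inequalities (Azar et al., 2014). We also use the rounding method of Beck and Fiala (1981) and the grouping of Fernandez de la Vega and Lueker (1981). The lower bound adapts the control-theoretic principle that unstable zeros limit causal controllers (Freudenberg and Looze, 1985). Its hindsight schedule packs greedily in reverse time, as in Bao (2026), who builds on Erzin et al. (2020). Corollary 4.8 follows the idea of loose competitiveness (Young, 2002).

## 2 Model

We use the model of Jaillet et al. (2025), with output lengths revealed on arrival. Logarithms are base two, and $c,C$ denote positive absolute constants.

**Request Processing.** Request $i$ has arrival time $a_i\le T$, prompt size $s_i$ and output length $o_i\le L$. These are positive integers with $s_i+o_i\le P\le M$. If the request starts at time $b_i\ge a_i$, it runs without interruption in rounds $b_i,\dots,b_i+o_i-1$ and occupies $s_i+1,\dots,s_i+o_i$ units of memory. Its *volume* is the sum of these amounts. Its *wait* is $b_i-a_i$ and its *latency* is $b_i-a_i+o_i$.

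**Arrival Process.** A *workload* specifies means $\lambda(a,s,o)\ge0$. In the instance $\mathcal I$, the numbers of requests with each triple $(a,s,o)$ are independent Poisson variables with these means. Let $n=\mathbb E|\mathcal I|$. A *trace* $\mathcal J$ is an independent instance from the same workload, revealed in advance. Requests of $\mathcal I$ are called *real*.

A workload is *stationary* if $\lambda$ does not depend on $a\in[T]$. For a power of two $\ell$, *class* $(s,\ell)$ consists of the requests with prompt size $s$ and output length in $[\ell,2\ell)$. A workload has *fixed mix* if, within each class, $\lambda$ is a function of $a$ times a function of $o$. Each class may have its own, arbitrarily varying, arrival rate.

**Evaluation Metrics.** An online algorithm decides the starts at time $t$ having seen the real requests with $a_i\le t$. Its total latency is $\mathrm{TEL}$. The minimum total latency with memory $M$ is $\mathrm{OPT}_M(\mathcal I)$. An algorithm is *$\rho$-competitive with headroom $H$* if it never uses more than $M+H$ memory and $\mathbb E\,\mathrm{TEL}\le\rho\,\mathbb E\,\mathrm{OPT}_M(\mathcal I)$.

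## 3 Hindsight Optimal Benchmark and Its Rounding

Let $x_{i,b}\in\{0,1\}$ indicate that request $i$ starts at time $b\in[a_i,\,T+\sum_jo_j]$. The benchmark is the integer program
$$
\min\sum_{i,b}(b-a_i+o_i)x_{i,b}\quad\text{s.t.}\quad \sum_bx_{i,b}=1\ \ \forall i,\qquad \sum_i\sum_{t-o_i<b\le t}(s_i+1+t-b)x_{i,b}\le M\ \ \forall t .
$$
A small headroom lets us match its value efficiently. Put $d=1+\lfloor\log L\rfloor$.

**Lemma 3.1.** *For every instance $\mathcal J$, a schedule with total latency at most $\mathrm{OPT}_M(\mathcal J)$ and memory at most $M+16Pd^2$ can be found in time polynomial in $|\mathcal J|$, $T$ and $P$.*

*Proof.* Split the execution interval of each pair $(i,b)$ into at most $2d$ dyadic intervals of length at most $L$. On such a piece $D$, the footprint in round $t$ is $\alpha+(t-\min D)$ for some $0<\alpha\le P$. Create two rows $r_D,r'_D$ for each dyadic interval. Column $(i,b)$ has entries $\alpha/P$ and $1$ in the rows of each of its pieces, and zero elsewhere. Column sums are at most $4d$, and the memory used in round $t$ is
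$$\sum_{D\ni t}\big(P\,r_D(x)+(t-\min D)\,r'_D(x)\big).$$

Start from an optimal solution of the linear relaxation. Suppose $F>0$ variables are fractional. Call a row *heavy* if its entries on these variables sum to more than $8d$. Fewer than $F/2$ rows are heavy, and at most $F/2$ requests have fractional variables. Hence some nonzero direction on the fractional variables preserves all heavy rows and all assignment equations. Choose its sign so that the cost does not increase, and move until a variable becomes integral. Repeat.

A row changes only after it stops being heavy, and then by at most $8d$ in total. Each round lies in $d$ intervals, so its memory grows by at most $d(P+L)\cdot8d\le16Pd^2$. ∎

## 4 Scheduling Algorithm and Theoretical Results

We begin with the lower bound, which is proved in Appendix A.1.

**Theorem 4.1.** *For every sufficiently large $L$ and every $h\in[L^{-1/9},L^{1/9}]$, there are a stationary workload with two request types and a memory size $M\ge L^{7/9}P$ such that every online algorithm with headroom $hP$ has ratio at least $1+c/h$. The algorithm may be randomized and may know the workload. For $h\ge1$, both types have the same prompt size. For $h=L^{-1/9}$, the ratio is $\Omega(M^{1/17})$, and this applies in particular to algorithms without headroom.*

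**Algorithm Trace Replay.** The algorithm schedules the trace offline and treats the result as a set of reserved slots. A real request can use the slot of a trace request with the same prompt size and an output at least as long. Real requests without a slot wait in a *pool*, which is also served by a thin stream of spare slots.

For class $(s,\ell)$, let $\Delta$ be the largest power of two, possibly below one, with $\Delta\le\varepsilon\ell/(C_0d^2)$. Here $C_0$ is a large constant. The $j$th *spare slot* of the class starts at time $\lceil j\Delta\rceil$, for $j\ge1$.

> **Algorithm 1: Trace Replay**
>
> Compute start times $(b_j)_{j\in\mathcal J}$ by Lemma 3.1. Then, at each time $t$ and for each class:
>
> 1. Scan the real and trace requests of the class that arrive at $t$, ordered by independent uniform keys.
>    - Put each real request in the class's pool.
>    - For a trace request $j$, remove the longest pooled request of length at most $o_j$, if there is one, and book it to start at $b_j$.
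> 2. For each spare slot at time $t$, remove the longest pooled request, if there is one, and start it.

**Theorem 4.2.** *Let $\varepsilon\in(0,1]$. On every fixed-mix workload with $q$ prompt sizes, Trace Replay has headroom $O(qP\log^3(2L)/\varepsilon)$ and satisfies*
$$\mathbb E\,\mathrm{TEL}\ \le\ \mathbb E\,\mathrm{OPT}_M(\mathcal I)+\varepsilon\,\mathbb E\sum_{i\in\mathcal I}o_i\ \le\ (1+\varepsilon)\,\mathbb E\,\mathrm{OPT}_M(\mathcal I).$$

*Proof of Theorem 4.2.* We first bound the memory and reduce the latency bound to a bound on the pools.

**Memory and latency.** A booked request never uses more memory than its trace request. At most $2\ell/\Delta=O(d^2/\varepsilon)$ spare slots of a class run at once, and there are at most $qd$ classes. Together with Lemma 3.1, this gives the headroom.

The wait of a booked request is its time in the pool plus the wait of its trace request. Let $\Pi$ be the total time spent in pools. Then
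$$\mathrm{TEL}\le\sum_{i\in\mathcal I}o_i+\Big(\mathrm{OPT}_M(\mathcal J)-\sum_{j\in\mathcal J}o_j\Big)+\Pi.\tag{1}$$
Since $\mathcal I$ and $\mathcal J$ have the same law, it remains to show that $\mathbb E\Pi\le\varepsilon\,\mathbb E\sum_{\mathcal I}o_i$.

**Upper bound on the time spent in a pool.** Fix a class. Condition on the number of its requests, real and trace together, at each time, and let $N$ be their total. Give a real request the sign $\sigma_e=1$ and a trace request the sign $\sigma_e=-1$. Because the mix is fixed, the pairs $(o_e,\sigma_e)$ in scanning order are i.i.d., and each sign is fair and independent of its length.

Let *cell* $j$ contain the requests scanned between spare slots $j-1$ and $j$, where slot $0$ denotes the beginning. Let $Q_j$ be the pool size just after spare slot $j$. Define
$$D(i,j)=\max_\theta\sum_{e\text{ in cells }i+1,\dots,j}\sigma_e\,\mathbf 1\{o_e\ge\theta_e\},$$
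where the thresholds $\theta_e\in\{\ell,\dots,2\ell\}$ are non-increasing in scanning order. Cells with non-positive index are empty. Decreasing $i$ cannot decrease $D(i,j)$, since the added requests can be given threshold $2\ell$.

**Lemma 4.3.** *For every $j$, we have $Q_j\le\max_{0\le i\le j}\,[D(i,j)-(j-i)]$.*

*Proof.* Walk backwards from spare slot $j$. Keep a threshold $\theta$, initially $\ell$, and track the number of pooled requests of length at least $\theta$.

A real request $e$ contributed $\mathbf 1\{o_e\ge\theta\}$ to this number. A trace request $e$ contributed $-\mathbf 1\{o_e\ge\theta\}$, unless $o_e\ge\theta$ and it found no pooled length in $[\theta,o_e]$. In that case, raise $\theta$ to $o_e+1$. This leaves the tracked number unchanged, and $e$ contributes zero. A spare slot contributed $-1$, unless the tracked number was zero just before it. Stop at the first such slot $i$, or at $i=0$. Adding the contributions gives the bound. ∎

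**Lemma 4.4.** *There is $G=O(d)$ such that $\mathbb E\,D(i,j)^4\le G^4m^2$ whenever cells $i+1,\dots,j$ contain $m$ requests.*

*Proof.* We use the bracketing inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2). Suppose a class $\mathcal F$ of functions bounded by one in absolute value can be covered by $\mathcal N(\eta)$ brackets $\{f:f^-\le f\le f^+\}$ with $\|f^+-f^-\|_2\le\eta$. Then i.i.d. samples $X_1,\dots,X_m$ satisfy
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_e\big(f(X_e)-\mathbb Ef\big)\Big|\le C\sqrt m\int_0^1\sqrt{1+\log\mathcal N(\eta)}\,d\eta .$$

Generate the requests from i.i.d. triples $(V,U,\sigma)$, where $(V,U)$ is uniform in the unit square. The coordinate $V$ gives the scanning order, and $U$ gives the quantile of the length. Then $D(i,j)\le D':=\sup_A\sum_e\sigma_e\mathbf 1_A(V_e,U_e)$. Here $A$ ranges over the upward-closed sets that are given by a cutoff in $V$ on each of the at most $\ell$ strips of constant length. The summands have mean zero.

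Inner and outer approximations of $A$ that differ by area $\eta^2$ give a bracket of size $\eta$. In a $k\times k$ grid, $A$ cuts at most one square on each diagonal. Its inner and outer grid approximations therefore differ by area at most $2/k$, and there are at most $4^k$ choices for each. Thus $\log\mathcal N(\eta)\le C/\eta^2$. Rounding the cutoffs instead gives $\log\mathcal N(\eta)\le C\ell\log(2/\eta)$. Use the first bound for $\eta\ge1/\ell$ and the second below it. This yields $\mathbb ED'\le C\sqrt m\log(2\ell)$.

Changing one triple changes $D'$ by at most two. McDiarmid's inequality gives $\|D'-\mathbb ED'\|_4\le C\sqrt m$, and the lemma follows. ∎

The cells can have very different sizes, because arrivals may be bursty. The next lemma shows that the total backlog is linear in $N$ regardless. Define
$$Q_j^*=\max_{0\le i\le j}\,[D(i,j)-(j-i)/2]\ \ge\ Q_j .$$
The unused half of the spare slots will later absorb outliers.

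**Lemma 4.5.** $\sum_{j\ge1}\mathbb EQ^*_j\le CG^2N$.

*Proof.* Suppose $Q_j^*>0$ is attained at $i$, and let $y$ be the power of two with $y\le D(i,j)<2y$. Then $Q^*_j<2y$ and $j-i<4y$. Therefore
$$Q^*_j\le\sum_{y=1,2,4,\dots}2y\cdot\mathbf 1\{D(j-4y,j)\ge y\}.$$
For a dyadic interval $I$ of cells, let $m_I$ be $G^2$ times its number of requests, and let $a_I=|I|^2$. Each window of $4y$ cells lies in two dyadic intervals of length $4y$, and each such interval meets at most $8y$ windows. Lemma 4.4 and Markov's inequality give
$$\sum_j\mathbb EQ^*_j\le C\sum_I\min\{a_I,\ m_I^2/a_I\}.\tag{2}$$

The function $f(m,a)=ma/(m+a)$ is concave and homogeneous, hence superadditive. Each child of $I$ has second argument $a_I/4$, so the values of $f$ on the two children sum to at most $f(m_I,a_I/2)$. Moreover,
$$f(m,a)-f(m,a/2)=\frac{m^2a}{(m+a)(2m+a)}\ge\frac16\min\{a,m^2/a\}.$$
By telescoping, the terms of (2) inside any dyadic interval $I_0$ sum to at most $6f(m_{I_0},a_{I_0})\le6m_{I_0}\le6G^2N$. Letting $I_0$ grow proves the lemma. ∎

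We now convert from spare slots to time. If $\Delta\le1$, each time $t$ has $1/\Delta$ spare slots, and the pool left at time $t$ is at most $Q_j$ for each of them. If $\Delta>1$, the pool left at each time in $[j\Delta,(j+1)\Delta)$ is at most $Q_j$ plus the size of cell $j+1$. In both cases the class contributes at most
$$\Delta\Big(N+\sum_jQ_j\Big)\tag{3}$$
to $\Pi$. Its expectation is $O(\Delta d^2\,\mathbb EN)$, which is at most $\varepsilon\ell\,\mathbb EN/2$ when $C_0$ is large. The class has $\mathbb EN/2$ real requests in expectation, each of length at least $\ell$. Summing over classes proves Theorem 4.2. ∎

**Outliers.** The algorithm does not need to recognize requests that fall outside the stochastic model.

**Proposition 4.6.** *In the setting of Theorem 4.2, let an adversary who knows $\mathcal I$, $\mathcal J$ and all random keys add a set $\mathcal O$ of requests. These obey the same bounds $L,P$ and use the same $q$ prompt sizes. Suppose at most $\kappa$ outliers of class $(s,\ell)$ arrive in any $\ell$ consecutive rounds, where $1\le\kappa\le1/\varepsilon$. Then Trace Replay keeps its headroom, and $\mathbb E\,\mathrm{TEL}\le(1+\kappa\varepsilon)\,\mathbb E\,\mathrm{OPT}_M(\mathcal I\cup\mathcal O)$.*

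*Proof.* Suppose a class has $B$ outliers, of which $B(i,j)$ lie in cells $i+1,\dots,j$. Lemma 4.3 gives $Q_j\le Q_j^*+Q'_j$, where $Q_j^*$ is computed without the outliers and $Q'_j=\max_i[B(i,j)-(j-i)/2]$.

Since $B(i,j)\le\kappa(2+(j-i)\Delta/\ell)$, we have $Q'_j\le2\kappa$. Also, $Q'$ is a queue with total input $B$ and service $1/2$ per step, so it is positive at most $2B$ times. Hence (3) grows by at most $\Delta(1+4\kappa)B\le\kappa\varepsilon\ell B$. Now apply (1) together with $\mathrm{OPT}_M(\mathcal I\cup\mathcal O)\ge\mathrm{OPT}_M(\mathcal I)+\sum_{\mathcal O}o_i$. ∎

**Arbitrary workloads.** If the mix changes over time, later slots may be too short for the requests in the pool. A variant that matches requests within short blocks of time avoids this problem, at the cost of more headroom. It is given in Appendix A.2.

**Theorem 4.7.** *For every $\varepsilon\in(0,1]$, there is a polynomial-time online algorithm that, given one trace, is $(1+\varepsilon)$-competitive on every workload with headroom $\varepsilon M+P(\log(2P)/\varepsilon)^{O(1)}$.*

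Headroom can usually be taken out of the algorithm's own memory.

**Corollary 4.8.** *Fix a workload and $\varepsilon\in(0,1]$. Given one trace, ratio $1+\varepsilon$ is attainable with no headroom in the following cases.*

*(a) For a fixed mix with $q$ prompt sizes: at all but $O(qP\log^3(2L)\log(n+2)/\varepsilon^2)$ integers $M\ge P$.*

*(b) For any workload, given $n$ and a bound $M_0$: at all but $\varepsilon M_0+P(\log(2P)\log(n+2)/\varepsilon)^{O(1)}$ integers $M\in[P,M_0]$.*

*Proof.* The function $V(M)=\mathbb E\,\mathrm{OPT}_M(\mathcal I)$ is non-increasing and at least $\mathbb E\sum_io_i$. Serving requests one at a time gives $V(P)\le\mathbb E[|\mathcal I|\sum_io_i]=(n+1)\mathbb E\sum_io_i$. Hence, for every integer $H\ge1$,
$$\sum_{M\ge P+H}\log\frac{V(M-H)}{V(M)}\le H\log(n+1).$$
So all but $O(H\log(n+2)/\varepsilon)$ integers $M\ge P$ satisfy $M-H\ge P$ and $V(M-H)\le(1+\varepsilon/3)V(M)$. For these $M$, run the algorithm with memory parameter $M-H$, where $H$ bounds its headroom. For (a), use Theorem 4.2 with accuracy $\varepsilon/3$. For (b), use Theorem 4.7 with accuracy $c\varepsilon^2/\log(n+2)$. ∎

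## 5 Discussion

Under random arrivals, the cost of deciding online depends on spare memory. It can be polynomial when there is none, and with few prompt sizes it falls to $1+\varepsilon$ once polylogarithmically many additional requests fit.

Several questions remain. The sharp bounds differ by a factor $\log^3L$, and we do not know the right dependence on $q$. The polynomial lower bound uses two prompt sizes, so the ratio for equal prompts without headroom is open. We have not optimized constants or exponents, and those in Theorem 4.7 are large. Finally, our algorithms use a trace and known output lengths. It would be valuable to obtain the same headroom for stationary workloads without the trace.

## A Appendix for Section 4

### A.1 Proof of Theorem 4.1

**The workload.** A *long* request has prompt size $L$ and output length $L$. Its volume is $\mathrm{vol}=L(3L+1)/2$. A *short* request has prompt size $\lceil1/h\rceil L$ and output length one, so it occupies $S=\lceil1/h\rceil L+1$ units for one round. Thus $P=\max\{2L,S\}\le2S$. For a large absolute constant $A$, set
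$$k=\lceil L^{3/4}\rceil,\quad \lambda=Ah^2L,\quad r=k/L,\quad\gamma=hS,\quad T=4kL^3,\quad M=\lceil\lambda S+r\,\mathrm{vol}+4\gamma\rceil .$$
Short requests arrive at rate $\lambda$ and long requests at rate $r$.

Asymptotic notation refers to $L\to\infty$, uniformly in $h$. We have $\gamma\ge L$, both $S$ and $\gamma$ are $O(L^{10/9})$, and $M=O(L^{20/9})$. Also $M/P\ge\lambda/2\ge L^{7/9}$.

**Lemma A.1.** *For large $L$, the polynomial $p(z)=\sum_{u=0}^{L-1}(L+1+u)z^u$ has a root $\zeta$ with $1-|\zeta|=\Theta(1/L)$ and $|1-\zeta|=\Theta(1/L)$.*

*Proof.* The functions $L^{-2}p(e^{-\omega/L})$ converge locally uniformly to $\varphi(\omega)=\int_0^1(1+x)e^{-\omega x}dx$, an entire function of exponential type. If $\varphi$ had no zero, Hadamard's theorem would give $\varphi(\omega)=e^{\alpha+\beta\omega}$. This is impossible, since $\varphi$ tends to zero at both ends of the imaginary axis.

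Let $\omega_0$ be a zero. It is nonzero because $\varphi(0)=3/2$. Integration by parts gives
$$2=e^{\omega_0}+\int_0^1e^{\omega_0(1-x)}dx .$$
If $\operatorname{Re}\omega_0\le0$, the right side has modulus less than two. So $\operatorname{Re}\omega_0>0$. By Hurwitz's theorem there are $\omega_L\to\omega_0$ with $p(e^{-\omega_L/L})=0$. Take $\zeta=e^{-\omega_L/L}$. ∎

**Lower bound on the total latency of an online algorithm.**

**Lemma A.2.** *Every online algorithm with memory $M'=M+2\gamma$ has expected total wait greater than $hLT$.*

*Proof.* Suppose not. Let $w_t\ge0$ be the part of $M'$ that is unused in round $t$.

At some time $t^*\in(T/2,T]$, the expected number of waiting requests is at most $2hL$. At most $M'/L$ requests are running. The expected volume that has arrived but is unprocessed after round $t^*$ is therefore at most $(2hL+M'/L)\mathrm{vol}=o(\gamma T)$. Volume arrives at rate $\lambda S+r\,\mathrm{vol}\ge M'-7\gamma$. Hence
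$$\sum_{t\le T/2}\mathbb Ew_t\le8\gamma T.\tag{4}$$

At time $t$, let $x_t$ be the number of long starts, $N_t$ the number of short arrivals, and $Q_t$ the number of short requests left waiting. For every $t\ge1$,
$$\sum_{u=0}^{L-1}(L+1+u)x_{t-u}+S(N_t+Q_{t-1}-Q_t)+w_t=M'.$$
Fix $t\le T/4$, multiply the equation for round $t+j$ by $\zeta^j$, and sum over $j\ge0$. The long starts at times $t$ and later contribute $p(\zeta)\sum_{j\ge0}\zeta^jx_{t+j}=0$. We obtain
$$Z_t-Y_t=(1-\zeta)\sum_{j\ge0}\zeta^jQ_{t+j}-\frac1S\sum_{j\ge0}\zeta^jw_{t+j},\qquad Z_t=\sum_{j\ge0}\zeta^jN_{t+j},\tag{5}$$
where $Y_t$ is determined before time $t$. In particular, $Y_t$ is independent of $Z_t$.

Let $\xi$ be the difference of two independent copies of $Z_t$. The triangle inequality gives $\mathbb E|Z_t-Y_t|\ge\frac12\mathbb E|\xi|$. The Poisson moments give $\mathbb E|\xi|^2=2\lambda\sum_{j\le T-t}|\zeta|^{2j}=\Theta(\lambda L)$ and $\mathbb E|\xi|^4=O((\lambda L)^2)$. By Hölder's inequality,
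$$\mathbb E|Z_t-Y_t|\ge c\sqrt{\lambda L}=c\sqrt A\,hL .$$

Take expected absolute values in (5) and sum over $t\le T/4$. The terms $w_{t+j}$ with $t+j>T/2$ contribute $o(1)$, since $w_{t+j}\le M'$ and $|\zeta|^{T/4}\le e^{-L}$. Lemma A.1 and (4) give
$$c\sqrt A\,hLT\le C\sum_t\mathbb EQ_t+\frac{CL}S\sum_{t\le T/2}\mathbb Ew_t+o(1)\le C'hLT .$$
The constants $c$ and $C'$ do not depend on $A$, so this is a contradiction for large $A$. ∎

**Upper bound on the total latency of OPT.**

**Lemma A.3.** *The hindsight optimum with memory $M$ has expected total wait $o(\min\{h,h^2\}LT)$.*

*Proof.* Let $\Lambda=\log L$ and $R=1+\Lambda\sqrt{\lambda/k}=O(1+\Lambda hL^{1/8})$. Since $S=\Theta(L\max\{1,1/h\})$, the range of $h$ gives
$$SR=o(kL),\qquad S^2R^2/k=o(\gamma k),\qquad \Lambda^2k+Rk=o(\min\{h,h^2\}L).\tag{6}$$

Call an instance *typical* if, for every $x$, every interval of $x$ rounds in $[T]$ contains $\lambda x\pm\Lambda\sqrt{\lambda x}$ short arrivals and at most $rx+\Lambda\sqrt{rx}+\Lambda^2$ long arrivals. By Poisson tail bounds, an instance is atypical with probability $O(T^2e^{-c\Lambda^2})$. Serial service costs at most $|\mathcal I|^2L$, so by Cauchy–Schwarz atypical instances contribute $o(1)$.

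Fix a typical instance. We construct slots of each type. A slot serves a waiting request of its type whenever there is one. The queue of a type is then at most the largest excess of arrivals over slot starts in any interval.

*Short slots.* Split $[T]$ into blocks of $k$ rounds. Let $C_b$ count the short arrivals in the first $b$ blocks. In each round $t$ of block $b$, provide $u_t=\lceil C_b/k\rceil-\lceil C_{b-1}/k\rceil$ short slots. Then $|u_t-\lambda|\le R$.

Slots and arrivals differ by at most $k$ over consecutive whole blocks, and by at most $2Rk$ over part of a block. They therefore differ by at most $5Rk$ over any interval. This bounds the short queue.

*Long slots.* The remaining memory is $F(t)=M-Su_t$. By (6), it lies in $[kL+2L,\,2kL]$. Define
$$f(t)=\min_{1\le t'\le t}\big(F(t')+\tfrac k2(t-t')\big).$$
Then $f$ lies in the same range, $f\le F$, and $f(t)\le f(t-1)+k/2$. The difference $F-f$ is at most $2SR$ and vanishes after the first $4SR/k$ rounds of each block. By (6), its sum over a block is at most $\gamma k$.

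For $t=T,T-1,\dots,1$, add long slots whose last round is $t$ for as long as the memory $m(t)$ of all long slots in round $t$ stays at most $f(t)$. Allow starts before time one for now. We claim that
$$f(t)-2L<m(t)\le f(t).\tag{7}$$
The lower bound is the stopping rule. It implies that at least $k/2$ slots are active in round $t$. Each of them uses at least one unit less in round $t-1$. So before any additions, round $t-1$ holds at most $f(t)-k/2\le f(t-1)$. This proves (7) by backward induction. Now discard the slots that start before time one.

Consider an interval of $x$ rounds in $[T]$ in which $X$ long slots start. After its first $L$ rounds, only these slots are active. By (7) and $L\le\gamma$,
$$X\cdot\mathrm{vol}\ \ge\ Mx-S\big(\lambda x+\Lambda\sqrt{\lambda x}+5Rk\big)-\gamma(x+2k)-2\gamma x-2kL^2 .$$
The excess of long arrivals over $X$ is therefore at most
$$\Lambda\Big(\sqrt r+\frac{S\sqrt\lambda}{\mathrm{vol}}\Big)\sqrt x-\frac{\gamma x}{\mathrm{vol}}+O(Rk)\ \le\ \Lambda^2\Big(\frac{r\,\mathrm{vol}}\gamma+\frac{S^2\lambda}{\gamma\,\mathrm{vol}}\Big)+O(Rk).$$
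Here $r\,\mathrm{vol}/\gamma\le2k$ and $S^2\lambda/(\gamma\,\mathrm{vol})\le A\gamma/L\le k$.

The two queues together thus never exceed some $\bar Q=O(\Lambda^2k+Rk)$. After round $T$, serve the remaining requests one at a time. The total wait is at most $\bar QT+\bar Q^2L\le2\bar QT$, and (6) completes the proof. ∎

The expected total output length is $(\lambda+k)T$, and $hP\le2\gamma$. By Lemmas A.2 and A.3, the ratio is at least
$$\frac{Ah^2+h}{Ah^2+o(\min\{h,h^2\})}\ge1+\frac ch .$$
For $h\ge1$, both prompts have size $L$. For $h=L^{-1/9}$, we have $M=\Theta(L^{17/9})$, so $1/h=\Theta(M^{1/17})$. This proves Theorem 4.1. ∎

### A.2 Proof of Theorem 4.7

We prove the statement with $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling.

Pad each prompt up to the next value $\lfloor(1+\varepsilon)^i\rfloor$. This leaves at most $K=O(\log^2(2P)/\varepsilon)$ classes and increases the memory of any schedule by a factor of at most $1+\varepsilon$. Lemma 3.1 gives a schedule $(b_j)$ of the padded trace with latency at most $\mathrm{OPT}_M(\mathcal J)$ and memory at most $M'=(1+\varepsilon)M+32Pd^2$. Put $\delta=\varepsilon^2/K$.

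Fix a class $(s,\ell)$. Let $w=s+2\ell=O(P)$, and divide time into blocks of $B=\lceil\varepsilon\ell\rceil\le\ell$ rounds. Requests of the class that start in one block run within a window of $3\ell$ rounds, and each has volume at least $\ell w/4$. Any schedule with memory $M'$ therefore starts at most $R=12M'/w$ of them per block.

**The algorithm.** A *group* consists of the real and trace requests of one class that arrive in one block. Call a trace request *early* if it starts in its arrival block. Sort a group's early requests by completion time $e_j=b_j+o_j$, and split them into consecutive bundles of size $\lceil\delta R\rceil$, the last possibly smaller. Let $E_v$ be the last completion time in bundle $v$.

The *level* of a request $(a,s,o)$ in the group is the least $v$ with $a+o\le E_v$, or $\infty$ if there is none. There are at most $3/\delta$ levels, and their boundaries are known in advance.

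When a real request arrives at time $a$, it takes the shortest unused trace request $j$ of its group and level that is at least as long as itself. It starts at $\max\{a,b_j\}$. If there is no such $j$, it joins the class's *overflow queue*. At the last time of every block, we start up to $\lceil2\delta R+2A/\varepsilon\rceil$ requests from this queue. The number $A=(2/\delta)^{O(1)}$ is fixed in Claim A.4.

**Memory.** A request that starts at $b_j$ fits in the slot of $j$. Suppose instead that it starts at $a>b_j$. Then $j$ is early, say in bundle $v$. Their common level is at most $v$, so the real request completes by time $E_v$. It can exceed the slot of $j$ only in rounds $t$ with $e_j\le t<E_v$.

For a given $t$, this condition holds in at most one bundle of the group, and it fails for that bundle's last member. The group's excess is therefore at most $\delta Rw=12\delta M'$. Only $O(1/\varepsilon)$ groups of a class can have an excess in a given round. Likewise, only $O(1/\varepsilon)$ overflow batches of a class run at once. The total memory is at most
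$$M'+O\Big(\frac K\varepsilon\Big)\Big(\delta M'+\frac{AP}\varepsilon\Big)=(1+O(\varepsilon))M+P(\log(2P)/\varepsilon)^{O(1)}.$$

**Latency.** Let the $i$th group of the class contain $m_i$ requests, of which $X_i$ overflow.

**Claim A.4.** *There are independent variables $Y_i\ge0$ and a number $A=(2/\delta)^{O(1)}$ such that $X_i\le\delta m_i+Y_i$, $\mathbb EY_i\le A$ and $\mathbb EY_i^2\le A\,\mathbb Em_i$.*

*Proof.* Fix a level. Let $\theta$ be one more than the length of its longest trace request that is never used, or $\ell$ if all are used. Every overflowing request of this level has length at least $\theta$. Every trace request of the level with length at least $\theta$ is taken by a real request of length at least $\theta$, because a shorter one would have had a shorter choice available. So the level's overflow equals the number of real requests minus the number of trace requests in a rectangle of the $(a+o,\,o)$ plane.

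Let $Z_i\ge0$ be the largest such difference over all axis-parallel rectangles, and put $Y_i=(3Z_i/\delta-\delta m_i)^+$. Then $X_i\le\delta m_i+Y_i$. The $Y_i$ depend on disjoint groups and not on the schedule of the trace, so they are independent.

Given the $m\ge1$ requests of a group, each is real or trace by an independent fair coin. Rectangles cut out at most $m^4$ nonempty subsets. Hoeffding's inequality gives, for $y>0$,
$$\Pr(Y_i\ge y)\le m^4e^{-\delta^2(\delta m+y)^2/(18m)}\le m^4e^{-\delta^4m/18}\,e^{-\delta^3y/9}.$$
The first two conditional moments are thus at most $(2/\delta)^{O(1)}$, uniformly in $m$. Since $Y_i=0$ when $m_i=0$, the claim follows. ∎

The overflow queue left after block $i$ is at most $Q'_i+Q''_i$, where both sequences start at zero and
$$Q'_i=(Q'_{i-1}+\delta m_i-2\delta R)^+,\qquad Q''_i=(Q''_{i-1}+Y_i-2A/\varepsilon)^+.$$

The optimal schedules of $\mathcal I$ and $\mathcal J$ together start at most $2R$ requests of the class per block. Together they therefore leave at least $Q'_i/\delta$ of them waiting after block $i$. A request with wait $W$ is counted in at most $W/B+1$ blocks, and $B$ is at most its output length. Summing over classes,
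$$\sum_{\text{classes}}B\sum_iQ'_i\le\delta\big(\mathrm{OPT}_M(\mathcal I)+\mathrm{OPT}_M(\mathcal J)\big).\tag{8}$$

The second recursion gives $(Q''_i)^2+(4A/\varepsilon)Q''_i\le(Q''_{i-1}+Y_i)^2$. Taking expectations, using independence and summing over $i$, we get
$$(4A/\varepsilon-2A)\sum_i\mathbb EQ''_i\le A\sum_i\mathbb Em_i .$$
The sum $\sum_i\mathbb Em_i$ is twice the expected number of real requests in the class. Hence
$$\sum_{\text{classes}}B\sum_i\mathbb EQ''_i\le\varepsilon\,\mathbb E\sum_{i\in\mathcal I}o_i.\tag{9}$$

A matched request waits at most $B-1\le\varepsilon\ell$ longer than its trace request. An overflowing request waits at most $B-1$ until its block ends, and all further waiting is bounded by (8) and (9). The accounting in (1) now gives $\mathbb E\,\mathrm{TEL}\le(1+O(\varepsilon))\,\mathbb E\,\mathrm{OPT}_M(\mathcal I)$. ∎
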